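# How Much of the Majority Can a Chair Save? The Limits of Positive Control in Majority Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the majority dynamics of Botan, Rey and Terzopoulou, pairs of alternatives are discussed in turn, and undecided agents adopt the majority view together with its transitive consequences. A chair who picks the order of discussion can always preserve a Condorcet winner, which amounts to $m-1$ majority comparisons among $m$ alternatives. We show that in the worst case she can save little more. For any two tournaments, there is a profile whose majority relation starts as the first and, under *every* order, ends within $m\lceil\log_2 m\rceil$ comparisons of the second. It has $m^{O(\log m)}$ agents, each missing at most four comparisons. When the initial majority relation has no ties, we also characterise the sets of comparisons that can always be saved, for strict weak orderings, interval orders and arbitrary partial orders. Finally, the worst-case fraction of orders that preserve a given Condorcet winner is exactly $1/(2m-3)!!$, and deciding whether some order generates a Condorcet winner is NP-complete.

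## 1 Introduction

A group may have a clear majority ranking even though some of its members have not made up their minds. If these members simply follow the majority, one would expect the ranking to survive, at least when the discussion is led by a well-informed chair who wants it to.

**Example 1.** Five colleagues rank three venues for a retreat: the Alps ($a$), the beach ($b$) and the city ($c$). Three of them hold the rankings
$$a\succ b\succ c,\qquad a\succ c\succ b,\qquad b\succ a\succ c.$$
The other two know nothing about the beach, and only think that $c\succ a$. The majority ranks $a$ first, $b$ second and $c$ last. △

Botan, Rey and Terzopoulou (2022) introduced *majority dynamics* (MD) to model such situations. Pairs of alternatives come up one at a time. Whoever is undecided on the current pair sides with the majority, and also accepts what follows by transitivity.

**Example 1 (continued).** Discussing $a$ and $c$ changes nothing. If $\{a,b\}$ comes before $\{b,c\}$, the last two colleagues arrive at $c\succ a\succ b$, and $c$ now beats $b$. Otherwise they arrive at $b\succ c\succ a$, and $b$ now beats $a$. No order saves the ranking. △

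Botan et al. proved that *some* orders can do serious damage, even turning a Condorcet loser into a Condorcet winner. They also gave two guarantees: the chair can always preserve a Condorcet winner, and for strict weak orderings every order does so. How far can these guarantees be extended? Can the chair always save, say, one percent of the majority comparisons?

She cannot. Our contributions are as follows.

1. For any tournaments $T$ and $T'$ on $m$ alternatives, we construct a profile with majority relation $T$ that *every* order takes to within $m\lceil\log_2m\rceil$ comparisons of $T'$. As a worst-case bound, this is optimal up to a factor $O(\log m)$. The profile has $m^{O(\log m)}$ agents. For fixed $\varepsilon>0$, polynomially many agents give the bound $O(m^{1+\varepsilon})$.
2. The parts of a majority tournament that the chair can always save are exactly the acyclic sets for strict weak orderings, the cuts for interval orders, and the stars in general.
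3. In the worst case, exactly one in $(2m-3)!!=1\cdot3\cdots(2m-3)$ orders preserves a given Condorcet winner. Deciding whether a Condorcet winner can be generated is NP-complete, which answers the complexity question of Botan et al. for this type of control.

To our knowledge, the results of Botan et al. are the strongest previously available on these questions. Our first result is a dynamic counterpart of the theorem of McGarvey (1953) that every tournament is a majority relation, and we use his construction to adjust margins. In classical results on agenda power (McKelvey, 1976), a suitable agenda leads to an arbitrary outcome. Here, all agendas lead close to the same arbitrary outcome. Curello and Sinander (2020) also study a chair who schedules pairwise votes, but they impose transitivity on the collective ranking, and their majority relation stays fixed.

We also borrow from the dimension theory of partial orders. Our basic gadget is an alternating cycle of length two in the sense of Trotter and Moore (1977), and the property of interval orders behind Proposition 1(ii) is due to Rabinovitch (1978). The new difficulty is to run many such gadgets at once, under every order, without their side effects helping the chair.

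Section 2 sets up the model. Section 3 determines which comparisons can be saved, and Section 4 proves the main result. Section 5 turns to Condorcet winners, and Section 6 lists what remains open.

## 2 The Model

### 2.1 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives. A *profile* $\boldsymbol P$ assigns to each agent $i$ a strict partial order $\succ_i$ on $A$. She *holds* $ab$ if $a\succ_i b$, and she is *undecided* on (or *misses*) $\{a,b\}$ if she holds neither $ab$ nor $ba$. We write $a\succeq b$ for "$a\succ b$ or $a=b$".

A *strict weak ordering* arranges the alternatives in ranked tiers and is undecided exactly within tiers. An *interval order* assigns a real interval $[l(a),r(a)]$ to each $a$, with $a\succ b$ if and only if $l(a)>r(b)$. It is a *semiorder* if the intervals can be given equal lengths.

The *margin* of $ab$ is the number of agents holding $ab$ minus the number holding $ba$. The *majority relation* $M(\boldsymbol P)$ consists of the arcs $ab$ with positive margin. Here $a$ is the *tail* and $b$ the *head*. If no margin is zero, $M(\boldsymbol P)$ is a *tournament*. A *Condorcet winner* has a positive margin over every other alternative.

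The two complete preferences
$$a\succ b\succ c_1\succ\dots\succ c_{m-2}\quad\text{and}\quad c_{m-2}\succ\dots\succ c_1\succ a\succ b$$
together raise the margin of $ab$ by two and affect no other pair. So if all margins are even, we can move them to any even values by adding agents with complete preferences (McGarvey, 1953; Debord, 1987). We call this *padding*.

### 2.2 Majority Dynamics

An *order* $\sigma$ lists every pair of alternatives once, with an orientation that serves only to break ties. When a pair comes up, let $xy$ be its direction with positive margin in the current profile, or the listed direction in case of a tie. Each agent undecided on the pair adds $xy$ and takes the transitive closure. That is, she adds
$$\{x'y' : x'\succeq x\text{ and }y\succeq y'\}.\tag{1}$$
The final profile is $\mathrm{MD}_\sigma(\boldsymbol P)$.

After a pair has been discussed, nobody is undecided on it. In particular, an arc with positive margin at the time of its discussion belongs to the final majority relation. No discussion is ever tied in the profiles we construct.

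### 2.3 Effects on the Majority

**Definition 1.** An order $\sigma$ **keeps** $ab\in M(\boldsymbol P)$ if $ab\in M(\mathrm{MD}_\sigma(\boldsymbol P))$, and **reverses** it if $ba\in M(\mathrm{MD}_\sigma(\boldsymbol P))$.

**Definition 2.** A subset $F$ of a tournament $T$ **can always be saved** for a class of preferences if, for every profile of such preferences with majority relation $T$, some order keeps all of $F$.

A set of arcs is a *cut* if no alternative is both a head and a tail in it. It is a *star* if all its arcs have the same tail or all have the same head. This common alternative is its *centre*. Preserving a Condorcet winner means keeping a star with $m-1$ arcs.

If every two arcs of a set share their tail or their head, the set is a star. Indeed, if it contains distinct arcs $pq$ and $pq'$, an arc with another tail would need both heads $q$ and $q'$. If it contains no such arcs, all heads coincide.

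Table 1 collects the results of Sections 3 and 4.

| Preferences | Sets that can always be saved | Worst-case number of arcs kept by the best order |
|---|---|---|
| Strict weak orderings | acyclic sets | $\binom m2$ |
| Semiorders, interval orders | cuts | $\lfloor m^2/4\rfloor$ |
| All partial orders | stars | between $m-1$ and $m\lceil\log_2m\rceil$ |

*Table 1: The reach of positive control. The middle column holds for every tournament. The last column assumes that the initial majority relation is a linear order.*

## 3 Preserving Comparisons

We begin with what the chair can achieve.

**Proposition 1.** *Let $F\subseteq M(\boldsymbol P)$. Every order that starts with the pairs of $F$ keeps all of $F$, provided that*

*(i) all preferences are strict weak orderings and $F$ is acyclic, or*

*(ii) all preferences are interval orders and $F$ is a cut, or*

*(iii) $F$ is a star.*

*Proof.* Let $F_i$ consist of the arcs of $F$ on which agent $i$ is initially undecided. We claim that ${\succ_i}\cup F_i$ is acyclic. Otherwise, take a shortest cycle. It uses an arc of $F_i$, and by transitivity it has no two consecutive arcs of $\succ_i$.

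In case (i), arcs of $\succ_i$ lead to lower tiers and arcs of $F_i$ stay within a tier. So the cycle lies in $F$, which is impossible.

In case (ii), the cycle alternates between arcs $p_jq_j\in F_i$ and comparisons $q_j\succ_i p_{j+1}$. Then $r(p_j)\ge l(q_j)>r(p_{j+1})$ all the way around the cycle, which is impossible.

In case (iii), the cycle visits the centre once, so it has exactly one arc $ab\in F_i$. Then $b\succ_i a$, contrary to the definition of $F_i$.

Hence the transitive closure $R_i$ of ${\succ_i}\cup F_i$ is a strict partial order. As long as each agent's preference lies within her $R_i$, nobody has acquired the reverse of an arc of $F$. The next arc of $F$ therefore has positive margin and is kept. Adding it leaves each preference within $R_i$, and the result follows by induction. ∎

To show that none of these conditions can be weakened, we generalise the undecided agents of Example 1.

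**Definition 3.** A **conflict** is a set $\{pq,uv\}$ of two arcs of a tournament with $p\ne u$ and $q\ne v$. Its **trap** is the preference formed by the two chains
$$v\succeq p\qquad\text{and}\qquad q\succeq u,$$
with no comparison between them, and with all other alternatives ranked linearly below both.

The definition is symmetric in the two arcs, and there are two kinds of conflict.

- In a *path conflict*, $q=u$ or $v=p$, so one chain is a single alternative. The trap is a semiorder that misses only $\{p,q\}$ and $\{u,v\}$.
- In a *disjoint conflict*, the four alternatives are distinct. The trap also misses $\{p,u\}$ and $\{q,v\}$, which we call the *side pairs*.

**Lemma 1.** *Under any order, an agent who starts with the trap of $\{pq,uv\}$ does not hold $pq$ before $\{p,q\}$ is discussed. If she ever holds $pq$, she also holds $vu$.*

*Proof.* If she acquired $pq$ through another pair, she would have $p\succ z\succ q$ for some $z$. As $z\succ q$, it is not in the bottom ranking, so $z=v$ or $z=u$. These cases contradict $v\succeq p$ and $q\succeq u$, respectively. The second claim follows from $v\succeq p\succ q\succeq u$. ∎

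Enough copies of a trap thus force the chair to give up one of two arcs. But they also move the margins of the side pairs, and may rescue an arc that another trap was meant to reverse. We prevent this by placing the margins on different scales.

**Lemma 2.** *Let $\mathcal C$ be a set of conflicts in a tournament $T$. Suppose that every pair of alternatives has a* level *in $\{1,\dots,h\}$, such that:*

*(∗) the two arcs of each disjoint conflict in $\mathcal C$ have the same level, and its side pairs have strictly higher levels.*

*Then there is a profile of $m^{O(h)}$ agents with majority relation $T$, made up of complete preferences and traps of conflicts in $\mathcal C$, for which the following hold under every order.*

*(a) No discussion is tied. An arc $ab\in T$ is reversed if the trap of some conflict containing $ab$ holds $ba$ when $\{a,b\}$ comes up. Otherwise it is kept.*

*(b) No conflict in $\mathcal C$ has both arcs kept.*

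*For fixed $h$, the profile can be computed in polynomial time.*

*Proof.* Let $W=4m^2$. Take $2W^j$ copies of the trap of each disjoint conflict of level $j$, and $2W^h$ copies of the trap of each path conflict. Pad so that each arc of $T$ of level $j$ has margin $W^j$. There are at most $m^4$ conflicts, so this uses $O(m^6W^h)$ agents. Copies of the same trap always update identically.

For (a), let $ab\in T$ have level $j$. Two groups of agents are initially undecided on $\{a,b\}$.

The first group has $\{a,b\}$ as a side pair. Fewer than $m^2$ conflicts have $a$ and $b$ as their tails, and fewer than $m^2$ have them as their heads. By (∗), the disjoint ones have level at most $j-1$. So this group has fewer than $2m^2\cdot2W^{j-1}=W^j$ agents.

The second group consists of the traps of conflicts containing $ab$. Each has at least $2W^j$ copies. By Lemma 1, none of them holds $ab$ before the pair is discussed.

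When $\{a,b\}$ comes up, the margin of $ab$ is therefore
$$W^j+s-t,$$
where $|s|<W^j$ and $t$ counts the agents of the second group who hold $ba$. If $t=0$, the margin is positive. Otherwise $t\ge2W^j$, and it is negative.

For (b), let $\{pq,uv\}\in\mathcal C$, and suppose that $pq$ is discussed first and is kept. By (a) and Lemma 1, the copies of this conflict's trap are undecided on $\{p,q\}$ when it comes up. They add $pq$ and then hold $vu$. By (a), $uv$ is reversed. ∎

**Proposition 2.** *For every tournament $T$, there are profiles with majority relation $T$ of each of the following kinds:*

*(i) a profile of strict weak orderings in which, under every order, the kept arcs form an acyclic set;*

*(ii) a profile of semiorders in which, under every order, the kept arcs form a cut;*

*(iii) for each $F\subseteq T$ that is not a star, a profile in which no order keeps all of $F$.*

*Proof.* For (i), take four agents with empty preferences, and pad so that each arc of $T$ has margin two. These four agents end with a common linear order, which is then the final majority relation.

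For (ii), apply Lemma 2 to all path conflicts, with $h=1$.

For (iii), $F$ contains a conflict. Apply Lemma 2 to this conflict alone, giving level 1 to its two pairs and level 2 to all others. ∎

Propositions 1 and 2 establish the middle column of Table 1. For instance, given a linear majority ranking, the chair can preserve the Condorcet winner and she can preserve the Condorcet loser, but she cannot always preserve both.

## 4 Reversing the Majority

In Proposition 2(iii), the profile depends on the set that the chair wishes to save. We now seek one profile in which she cannot save *any* large set. It is tempting to impose all conflicts at once. However, no profile can do that.

**Proposition 3.** *If $m\ge5$ and $M(\boldsymbol P)$ is a linear order, then some order keeps a set that is not a star.*

*Proof.* Suppose not. For disjoint arcs $pq$ and $rs$, let $g(pq,rs)=g(rs,pq)$ count the agents whose initial preference on $\{p,q,r,s\}$ is exactly $\{sp,qr\}$. Every agent who acquires $sr$ by adding $pq$ in the first step is counted. Indeed, she holds $sp$ and $qr$ by (1), and any comparison on $\{p,r\}$ or $\{q,s\}$ would already decide $\{p,q\}$ or $\{r,s\}$.

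Choose five alternatives such that the majority ranks $a,u$ above $v$, and $v$ above $b,c$.

Start an order with $ab,ac,vc$. The first two arcs are kept by Proposition 1, so the third is not. In the first two steps, $cv$ can only be acquired by adding $ab$, so at most $g(ab,vc)$ agents acquire it. Adding $ab$ cannot create $ca$, so every agent counted by $g(ac,uv)$ acquires $ac$, and hence $vc$. Thus $g(ab,vc)>g(ac,uv)$.

Next, start with $ac,uc,uv$. Again the first two arcs are kept and the third is not. In the first two steps, at most $g(ac,uv)$ agents acquire $vu$, while every agent counted by $g(uc,vb)$ acquires $uc$, and hence $uv$. Thus $g(ac,uv)>g(uc,vb)$.

We obtain $g(ab,vc)>g(uc,vb)$. Exchanging $a$ with $u$ and $b$ with $c$ gives the opposite inequality, a contradiction. ∎

Our main result is that a suitable selection of conflicts can be imposed together, and that it leaves the chair only a logarithmic factor more arcs than a star.

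**Proposition 4.** *Let $T$ and $T'$ be tournaments on $A$, and let $k\ge2$ and $h\ge1$ be integers with $k^h\ge m$. There is a profile $\boldsymbol P$ of $m^{O(h)}$ agents, each missing at most four comparisons, such that $M(\boldsymbol P)=T$ and, for every order $\sigma$, the relation $M(\mathrm{MD}_\sigma(\boldsymbol P))$ is a tournament that differs from $T'$ on at most $(k-1)hm$ pairs.*

*Proof.* Label the alternatives with distinct words of length $h$ over $k$ letters. Let the level of a pair be the first position at which its two words differ.

A *block of depth $j$* consists of all alternatives with a given prefix of length $j$. Two distinct blocks of depth $j$ are *siblings* if their prefixes differ only in the last letter. Each arc of level $j$ leads from a block of depth $j$ to one of its siblings.

Let $F=T\setminus T'$ be the set of arcs we wish to reverse. Let $\mathcal C$ contain:

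- every path conflict within $F$;
- for each ordered pair $(X,Y)$ of siblings, every conflict formed by two arcs of $F$ that lead from $X$ to $Y$.

A conflict of the second type is disjoint. If $X$ and $Y$ have depth $j$, both of its arcs have level $j$. One side pair lies inside $X$ and the other inside $Y$, so both have level above $j$. Thus (∗) holds. Let $\boldsymbol P$ be the profile given by Lemma 2.

Fix any order, and let $K$ be the set of arcs of $F$ that it keeps. Arcs of $T\cap T'$ lie in no conflict, so they are kept by Lemma 2(a). Arcs of $F\setminus K$ are reversed. The final majority relation is therefore a tournament that differs from $T'$ on exactly $|K|$ pairs.

Write $K(X,Y)$ for the arcs of $K$ from a block $X$ to a sibling $Y$. By Lemma 2(b), $K$ is a cut and each $K(X,Y)$ is a star. Fix a centre for each nonempty star, and charge each of its arcs to the endpoint that is not the centre.

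An alternative $x$ receives at most one charge from each star. At each of the $h$ depths, $x$ lies in one block $X$, which has at most $k-1$ siblings $Y$. Since $K$ is a cut, $x$ cannot occur in both $K(X,Y)$ and $K(Y,X)$. So $x$ receives at most $(k-1)h$ charges, and $|K|\le(k-1)hm$. ∎

Taking $k=2$ and $h=\lceil\log_2m\rceil$ gives the bound $m\lceil\log_2m\rceil$ with $m^{O(\log m)}$ agents. Fixing $h$ and taking $k=\lceil m^{1/h}\rceil$ gives the bound $hm^{1+1/h}$ with polynomially many agents.

Now let $T'$ be the reverse of $T$. Already for $h=2$, every order overturns all but a vanishing fraction of the majority comparisons. On the other hand, every tournament contains a star with at least $(m-1)/2$ arcs, which the chair can keep. So for this choice of $T'$ and every $T$, the bound $m\lceil\log_2m\rceil$ is optimal up to a factor $O(\log m)$.

**Restricted Preference Domains.** Under mild closure conditions, the rows of Table 1 are the only possibilities. Call a class $\mathcal D$ of finite partial orders a *domain* if it contains the linear orders and is closed under renaming alternatives, deleting alternatives, and placing one order entirely above another. Let $\kappa_{\mathcal D}(m)$ be the largest number of arcs that the chair can be sure to keep in profiles from $\mathcal D$ whose majority relation is a linear order on $m$ alternatives.

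**Proposition 5.** *Let $\mathcal D$ be a domain.*

*(i) If all its members are strict weak orderings, then $\kappa_{\mathcal D}(m)=\binom m2$.*

*(ii) If all are interval orders but not all are strict weak orderings, then $\kappa_{\mathcal D}(m)=\lfloor m^2/4\rfloor$.*

*(iii) Otherwise, $m-1\le\kappa_{\mathcal D}(m)\le m\lceil\log_2m\rceil$.*

*Proof.* For the lower bounds, apply Proposition 1 to the whole ranking, to the arcs from its top half to its bottom half, and to the arcs leaving its top alternative, respectively. The upper bound in (i) is trivial.

A partial order that is not a strict weak ordering contains two comparable alternatives and a third that is incomparable to both. So in cases (ii) and (iii), $\mathcal D$ contains the traps of all path conflicts. A cut has at most $\lfloor m^2/4\rfloor$ arcs, so the profile of Proposition 2(ii) settles (ii).

A finite partial order is an interval order if and only if it does not contain two chains of two alternatives with no comparison between them (Fishburn, 1970). So in case (iii), $\mathcal D$ contains all traps, and Proposition 4 applies with $T'$ the reverse of $T$. ∎

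## 5 Controlling Consensus

We return to the Condorcet winner. At least one order preserves it, and we now determine exactly how many are guaranteed to do so.

**Proposition 6.** *In every profile with a Condorcet winner $w$, a fraction of at least $1/(2m-3)!!$ of all orders ends with $w$ as the Condorcet winner. For every $m\ge3$, equality holds for some profile of $O(m^2)$ semiorders, each missing at most two comparisons.*

*Proof.* Let $X=A\setminus\{w\}$. Call an order *guarded* if every pair $\{x,y\}\subseteq X$ comes after both $\{w,x\}$ and $\{w,y\}$.

*Counting guarded orders.* Reveal a uniformly random order step by step. Suppose that the condition has not yet been violated, and that $w$ has been paired with exactly the members of a set $S$ of size $i$. Pairs inside $S\cup\{w\}$ cannot cause a violation. None of the other
$$\binom m2-\binom{i+1}2=\frac{(m-1-i)(m+i)}2$$
pairs has appeared. The first of them to appear avoids a violation exactly when it is one of the $m-1-i$ that contain $w$. Hence the fraction of guarded orders is
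$$\prod_{i=0}^{m-2}\frac2{m+i}=\frac{2^{m-1}(m-1)!}{(2m-2)!}=\frac1{(2m-3)!!}.$$

*Guarded orders preserve $w$.* Suppose that some agent acquires a comparison $zw$, and consider the first step at which this happens. Let $xy$ be the arc she adds. Up to this step $w$ is the Condorcet winner, so $y\ne w$. By (1), she already has $z\succeq x$ and $y\succ w$. She is undecided on $\{x,y\}$, so $x\ne w$. Thus $\{w,x\}$ has been discussed. If she holds $xw$, she already holds $zw$. If she holds $wx$, she already holds $yx$. Both cases are contradictions, so the margins of $w$ never decrease.

*A profile in which no other order does.* For all distinct $x,y\in X$, take four copies of the trap $R_{xy}$ of the path $\{wx,xy\}$. It holds $yw$ and misses only $\{w,x\}$ and $\{x,y\}$. Pad so that each arc $wx$ has margin $2$ and each pair in $X$ has margin $\pm2$. This takes $O(m^2)$ agents. Margins change by multiples of four, so there are no ties.

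Take an unguarded order, and let $\{x,y\}\subseteq X$ be the first pair that comes too early. Let $S$ be the set of alternatives paired with $w$ before it. For $z\in S$, the pair $\{w,z\}$ preceded every other pair containing $z$. The agents undecided on it were therefore unchanged, and $w$ won. There are two cases.

- Neither $x$ nor $y$ is in $S$. Then $R_{xy}$ and $R_{yx}$ are unchanged. Name the two alternatives so that $x$ wins their discussion.
- Exactly one is in $S$, say $y$. Then the copies of $R_{yx}$ have added $wy$, and hence $xy$, while $R_{xy}$ is unchanged. The margin of $xy$ is at least $4-2$, so $x$ wins.

In both cases, $x\notin S$ and the four copies of $R_{xy}$ acquire $xy$ and $xw$. By Lemma 1, nobody acquires $wx$ before $\{w,x\}$ comes up. Its margin is then at most $2-4$, so $w$ loses to $x$. ∎

The mere existence of a Condorcet winner is almost as fragile. For $m\ge4$, build these traps on $m-1$ alternatives and put a further alternative $d$ at the bottom of each. Pad as before, and also so that $w$ beats $d$ and $d$ beats everyone else. Nobody is undecided about $d$, so only $w$ can end as the Condorcet winner. Hence only a fraction $1/(2m-5)!!$ of the orders ends with any Condorcet winner.

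Although guarded orders are rare, they are easy to find. The chair's task is harder when there is no consensus to begin with.

**Proposition 7.** *Given a profile without a Condorcet winner, it is NP-complete to decide whether some order generates one. This holds even if each agent misses at most four comparisons.*

*Proof.* An order is a certificate that can be checked in polynomial time. For hardness, take a nonempty 3-CNF formula in which no clause contains complementary literals. Create alternatives $w$ and $d$, an alternative $c$ for each clause, and an alternative $\ell$ for each occurrence of a literal. Write $c_\ell$ for the clause of $\ell$. Let $T$ be any tournament containing the arcs
$$wd,\qquad dc,\qquad cw,\qquad w\ell,\qquad \ell c_\ell$$
for all $c$ and $\ell$. It has no Condorcet winner.

Let $\mathcal C$ contain the path conflict $\{\ell c_\ell,\,c_\ell w\}$ for each $\ell$, and the disjoint conflict $\{\ell c_\ell,\,\ell'c_{\ell'}\}$ for all complementary $\ell,\ell'$. Give level 1 to the pairs $\{\ell,c_\ell\}$ and level 2 to all others. Then (∗) holds, and Lemma 2 yields a profile in polynomial time.

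The arcs $wd$, $dc$ and $w\ell$ lie in no conflict and are always kept. So an order generates a Condorcet winner if and only if it reverses every arc $cw$.

Suppose the formula is satisfiable. Under a satisfying assignment, choose one true occurrence $\ell$ in each clause, and discuss the chosen pairs $\{\ell,c_\ell\}$ first. The trap of a conflict containing a chosen arc misses no other chosen pair, so it is unchanged when that arc comes up. By Lemma 2(a), all chosen arcs are kept. By Lemma 2(b), every $cw$ is then reversed.

Conversely, suppose that every $cw$ is reversed. For each $c$, the trap of some conflict $\{\ell c,cw\}$ holds $wc$ when $\{c,w\}$ comes up. The only other pair it misses is $\{\ell,c\}$, and adding $c\ell$ creates no further comparison. So it added $\ell c$, which means that $\ell c$ is kept. By Lemma 2(b), no two occurrences with kept arcs are complementary. Making them all true satisfies the formula. ∎

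## 6 Conclusion

The positive control result of Botan et al. is close to the best possible. For arbitrary partial orders, stars are the only parts of a majority tournament that the chair can always save. There are also profiles of almost complete preferences in which every order overturns all but $O(m\log m)$ majority comparisons. Among the domains of Section 4, a constant fraction of a linear majority ranking can always be saved exactly when all preferences are interval orders.

These are worst-case statements. They use large electorates with narrow margins, and do not contradict the favourable simulations of Botan et al. on four and five alternatives. We have not closed the gap between $m-1$ and $m\lceil\log_2m\rceil$. We also do not know whether the bound $O(m\log m)$ can be reached with polynomially many agents, or whether a fixed number of agents can force an almost complete reversal.
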